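# OPTIMAL EFFICIENCY OF DERIVATIVE-FREE ITERATION FOR LARGE SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F(x)=0$ be a general system of $d$ equations in $d$ unknowns, and let one evaluation of the whole map $F$ cost $c\ge d$ arithmetic operations. We study the Kung–Traub efficiency, which charges for the evaluations and for the arithmetic combining them, over all rational iterations using only values of $F$. In exact arithmetic, for generic Jacobians and large $d$, the optimal efficiency is $\Theta((\log d)/(cd))$. If $d\to\infty$ and $c/d\to\infty$, it is asymptotic to $\log\min(d,\sqrt c)/(cd)$. The upper bound rests on a trade-off between matrix–vector products and stored numbers in the solution of linear systems.

## TABLE OF CONTENTS

1. Introduction
2. Basic Concepts
3. Theorems on Efficiency of Block Krylov Iteration
4. A Trade-off for Linear Systems
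5. Theorems on Optimal Efficiency
6. A Conjecture
7. Example

## 1. INTRODUCTION

Kung and Traub [73] divide the logarithm of the order of an iteration by its total cost. This includes the *combinatory cost*, the arithmetic performed outside the evaluations. For one equation, with values of $f$ costing $c$ each, they show that the optimal efficiency is asymptotic to $1/c$ as $c\to\infty$. Their conjecture for arbitrary derivative evaluations follows from the order bound recently proved by Colbrook [26]. Thus for one equation the combinatory cost affects only lower-order terms.

For $d$ equations it can be the main expense, since a Newton step requires solving a linear system. Let $E(d,c)$ be the optimal efficiency for a general system, over all rational iterations using values of $F$ at cost $c\ge d$ each. Put $\kappa=\min(d,\sqrt c)$. We prove that, for large $d$,

$$
\frac{\log\kappa-O(\log\log d)}{d(c+4d)}\;\le\;E(d,c)\;\le\;\frac{\log\kappa+O(\log\log d)}{dc}. \tag{1.1}
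$$

If arithmetic were free, the optimum would be asymptotic to $(\log d)/(cd)$. So the cost of linear algebra never changes the order of magnitude. It does change the leading term: for $c=d^\gamma$ with $1<\gamma<2$, it multiplies the optimum by $\gamma/2$, whatever iteration is used.

Here "general" means generic, in the sense of Section 2. We do not treat derivative evaluations, separately evaluated components, or rounding errors. When $c=O(d)$, the two sides of (1.1) differ by a factor of at most $5+o(1)$.

Shamanskii [67] reuses one Jacobian for many steps, and Brent [73] compares such methods by counting evaluations. Bounds on order that place no charge on arithmetic are given by Brent, Winograd and Wolfe [73] for one equation, and by Woźniakowski [74] and Castro Marín [26] for systems. Our iteration combines Shamanskii's scheme with the block Wiedemann method of Coppersmith [94], in the form that Eberly et al. [06] use for repeated solution of sparse linear systems. The main new result is the matching upper bound in (1.1). We know of no earlier bound for systems in which the combinatory cost of an arbitrary iteration lowers the leading term.

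Section 2 fixes the model. Section 3 proves the left side of (1.1). Section 4 proves a trade-off for linear systems, from which Section 5 derives the right side. The last two sections contain a conjecture and an example.

## 2. BASIC CONCEPTS

Logarithms are to base 2. We use the Euclidean norm for vectors, and the Frobenius norm and inner product for matrices. Constants in cost estimates are absolute.

An *iteration* $\varphi$ is a finite straight-line program with input $x\in\mathbb R^d$ and output $\varphi(F)(x)\in\mathbb R^d$. It may contain arbitrary real constants. Each instruction is either one of the operations $+,-,\times,/$, or an *evaluation*, which takes $d$ available numbers $z$ and returns the $d$ numbers $F(z)$. The points $z$ are unrestricted. Let $v(\varphi)$ be the number of evaluations and $a(\varphi)$ the number of arithmetic operations. An evaluation produces $d$ numbers, and we assume that its cost satisfies $c\ge d$.

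To define order, consider the polynomial maps

$$
F(z)=\sum_{1\le|\beta|\le g}b_\beta(z-\alpha)^\beta,\qquad \alpha,\,b_\beta\in\mathbb R^d, \tag{2.1}
$$

and write $J=F'(\alpha)$. We say that $\varphi$ has *order at least $p$ for general $F$* if the following holds for all sufficiently large $g$. For almost every choice of $\alpha$, the $b_\beta$ and $u\in\mathbb R^d$, the program is defined at $x=\alpha+\epsilon u$ for all small $\epsilon>0$, and

$$
\varphi(F)(\alpha+\epsilon u)-\alpha=O(\epsilon^p). \tag{2.2}
$$

This weak requirement is all that our upper bound needs. The iteration of Section 3 satisfies a stronger one.

Let $p(\varphi)$ be the supremum of such $p$. Following Kung and Traub [73, (3.6)], set

$$
e(\varphi)=\frac{\log p(\varphi)}{v(\varphi)c+a(\varphi)},\qquad
E(d,c)=\sup\{e(\varphi):p(\varphi)>1\}. \tag{2.3}
$$

**Example 2.1.** (Shamanskii Iteration) Approximate the Jacobian by $d$ difference quotients, factor it by elimination, and take $k$ steps with the same factors. The order is at least $k+1$ and the cost is $(d+k)c+\Theta(d^3+kd^2)$. The resulting efficiency estimate is at best of order $(\log d)/(cd+d^3)$.

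**Example 2.2.** (Newton–Krylov Iteration) Solve the Newton equation by a Krylov method, replacing each Jacobian–vector product by a difference quotient. (See Knoll and Keyes [04].) With $O(d)$ products and a short recurrence, this gives order 2 at cost $O(cd)$, and hence efficiency $\Omega(1/(cd))$.

## 3. THEOREMS ON EFFICIENCY OF BLOCK KRYLOV ITERATION

We begin with linear systems $Jx=w$, where $J$ is available through products $Jv$. Let $e_0,\dots,e_{d-1}$ be the unit vectors. Fix $1\le r\le s\le d$ and put

$$
\nu=\lceil d/r\rceil+\lceil d/s\rceil .
$$

Define $d\times d$ matrices $K$ and $L$ as follows. Column $ir+b$ of $K$ is $J^ie_b$, for $0\le b<r$. Row $is+a$ of $L$ is $e_a^TJ^i$, for $0\le a<s$. Only indices below $d$ are retained.

If $J$ shifts coordinates by $r$ places, then $K=I$. Hence $\det K$ is a nonzero polynomial in the entries of $J$, and similarly so is $\det L$. For generic $J$ we therefore have

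$$
J^{-1}=KH^{-1}L,\qquad H=LJK. \tag{3.1}
$$

This is the factorization used by Eberly et al. [06], here with unequal block sizes.

The entries of $H$ are numbers $e_a^TJ^ie_b$ with $i<\nu$, so $r\nu$ products determine $H$. Group the rows by $a$ and the columns by $b$, and reverse the order within each group of columns. Then $H$ becomes an $s\times r$ array of Toeplitz blocks. If $Z$ is the lower shift matrix, $H-ZHZ^T$ vanishes outside $s$ rows and $r$ columns. A factorization of it with inner dimension $r+s$ is obtained in $O(sd)$ operations.

We use the following result of Morf [80] and Bitmead and Anderson [80], with the randomization of Kaltofen [94]. (See also Pan [01, Chapter 5].)

> Let $H$ be a nonsingular $d\times d$ matrix over a field containing $\mathbb R$, given by a factorization of $H-ZHZ^T$ with inner dimension $\rho$. A Las Vegas algorithm with $O(\rho^2d\log^2d)$ field operations and zero tests computes $O(\rho d)$ elements from which $H^{-1}y$ is obtained, for any $y$, by a division-free program linear in $y$ of length $O(\rho d\log d)$.

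Run this algorithm with the entries of $J$ as indeterminates. Fix successful real values for its random choices and delete its tests. What remains is a straight-line program whose divisors are nonzero rational functions of $J$. So there is a nonzero polynomial $\Theta$ such that, whenever $\Theta(J)\ne0$, the matrix $J$ is nonsingular and the following two stages are valid.

- *Preparation* takes at most $r\nu$ products and $O(s^2d\log^2d)$ operations.
- *Solution* computes $J^{-1}w$ from (3.1) with at most $\nu$ products and $O(sd\log d)$ operations. Here $Lw$ is read from $w,Jw,\dots$, and $K$ is applied by Horner's rule.

We now define an iteration $\Psi=\Psi_{r,s,k}$. Compute $F(x)$ and $\delta=\|F(x)\|^2$. In both stages, replace every product $Jv$ by

$$
\frac{F(x+\delta v)-F(x)}{\delta}, \tag{3.2}
$$

which costs $c+4d$. Perform the preparation once, and let $\Pi(w)$ be the output of the modified solution stage. Put

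$$
x_0=x,\qquad x_{i+1}=x_i-\Pi(F(x_i)),\qquad \Psi(F)(x)=x_k .
$$

Suppose that $F$ is twice continuously differentiable near a zero $\alpha$, and that $\Theta(J)\ne0$ for $J=F'(\alpha)$. Let $\eta=\|x-\alpha\|$ be small and positive. Then $0<\delta=O(\eta^2)$, and for bounded $v$ the quotient (3.2) equals $Jv+O(\eta\|v\|)$.

Every divisor of the exact preparation is nonzero, so the modified preparation is defined and has error $O(\eta)$. Induction along the linear solution stage gives $\Pi(w)=J^{-1}w+O(\eta\|w\|)$ for bounded $w$. Hence $\|x_{i+1}-\alpha\|=O(\eta\|x_i-\alpha\|)$, and we have

**Theorem 3.1.**

1. *If $F$ is twice continuously differentiable near a zero $\alpha$ and $\Theta(F'(\alpha))\ne0$, then $\Psi(F)(x)$ is defined for all $x\ne\alpha$ near $\alpha$, and*
$$\Psi(F)(x)-\alpha=O(\|x-\alpha\|^{k+1}).$$
2. *The cost of $\Psi$ is at most*
$$\bigl(k+(r+k)\nu\bigr)(c+4d)+O(s^2d\log^2d+ksd\log d).$$

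Since $c\ge d$, we have $\kappa\ge\sqrt d$. For large $d$, choose

$$
s=\lfloor\kappa/\log^2d\rfloor,\qquad r=\lfloor\kappa/\log^3d\rfloor,\qquad k=\lfloor\kappa/\log^4d\rfloor . \tag{3.3}
$$

Then $k+(r+k)\nu=d(1+O(1/\log d))$. Since $\kappa^2\le c$, the remaining arithmetic is $O(cd/\log^2d)$. This gives

**Theorem 3.2.** *For large $d$ and all $c\ge d$, the choice (3.3) yields*

$$
e(\Psi)\ge\frac{\log\kappa-O(\log\log d)}{d(c+4d)} .
$$

## 4. A TRADE-OFF FOR LINEAR SYSTEMS

An iteration can exploit cancellation between quantities of very different sizes. We therefore work over a field containing infinitesimals.

Let $\mathbb K_0\subset\mathbb R$ be finitely generated. Choose the coordinates of $\alpha$, $u$ and the $b_\beta$ in (2.1) algebraically independent over $\mathbb K_0$, and call them the *parameters*. Let $\mathbb K$ be the field of real numbers algebraic over $\mathbb K_0$ and the parameters. Let $\mathbb P$ be the field of Puiseux series in $\epsilon$ over $\mathbb K$.

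The field $\mathbb P$ is real closed. By Tarski's principle, Euclidean linear algebra, including singular value decomposition, is valid over it. Write $\operatorname{ord}$ for the least exponent of $\epsilon$ in a series, vector or matrix. Such an object is *bounded* if $\operatorname{ord}\ge0$, and *small* if $\operatorname{ord}>0$.

Partial differentiation with respect to a parameter extends uniquely to $\mathbb K$, and then acts on $\mathbb P$ coefficientwise. Any combination $\partial$ of these derivations with bounded coefficients satisfies

$$
\operatorname{ord}\partial y\ge\operatorname{ord}y . \tag{4.1}
$$

The entries of $J$ are parameters. For $E\in\mathbb P^{d\times d}$ put $\partial_E=\sum_{a,b}E_{ab}\,\partial/\partial J_{ab}$, so that $\partial_EJ=E$.

Call a square matrix *$m$-singular* if at least $m$ of its singular values are small. Equivalently, the matrix is small on the unit vectors of a subspace of dimension at least $m$. The same then holds for its transpose.

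We first need a rescaling lemma. It is a variant of the scalings of Forster [02] and Gurvits [04].

**Lemma 4.1.** *Let $\mathcal W\subset\mathbb P^{d\times n}$ be a subspace of dimension at most $N$, and let $\mu>0$. There is a symmetric $n\times n$ matrix $S$ with*

$$
0\preceq S\preceq I,\qquad \operatorname{rank}(I-S)\le N/\mu,
$$

*such that every orthonormal basis $\{U_l\}$ of $\mathcal WS$ satisfies $\sum_lU_l^TU_l\preceq\mu I$.*

*Proof.* For fixed $d,n,N$ this is a first-order statement, so it suffices to prove it over $\mathbb R$. Let $W_1,\dots,W_N$ span $\mathcal W$, and define $G(P)_{il}=\operatorname{tr}(W_iPW_l^T)$. For $\delta>0$, maximize

$$
\mu\ln\det P-\ln\det(G(P)+\delta I)\qquad\text{over }0\prec P\preceq I .
$$

The maximum exists, because the function tends to $-\infty$ as $\det P\to0$. At a maximizer put

$$
S=P^{1/2},\qquad C=(G(P)+\delta I)^{-1},\qquad \Sigma=\sum_{i,l}C_{il}\,SW_i^TW_lS .
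$$

Then $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=\operatorname{tr}(CG(P))\le N$.

Along $S(I+tH)S$, the objective has derivative $\operatorname{tr}((\mu I-\Sigma)H)$ at $t=0$. Every $H\preceq0$ is a feasible direction, so $\Sigma\preceq\mu I$. The orthogonal projector onto the range of $I-S$ is also feasible, so $\mu\operatorname{rank}(I-S)\le N$.

Put $\widetilde W_i=\sum_l(C^{1/2})_{il}W_lS$. Then $\sum_i\widetilde W_i^T\widetilde W_i=\Sigma\preceq\mu I$. Consequently, for all vectors $y_1,\dots,y_N$,

$$
\Bigl\|\sum_iSW_i^Ty_i\Bigr\|^2\le\mu\sum_{i,l}\bigl(G(S^2)+\delta I\bigr)_{il}\,y_i^Ty_l .
$$

Let $\delta\to0$ along a sequence on which $S$ converges. The limit satisfies the rank bound, and the last inequality with $\delta=0$.

Finally, write $U_l=\sum_i\theta_{li}W_iS$, and take $y_i=\sum_l\theta_{li}x_l$ for arbitrary vectors $x_l$. The inequality becomes $\|\sum_lU_l^Tx_l\|^2\le\mu\sum_l\|x_l\|^2$, which is the assertion. ∎

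**Theorem 4.1.** *Let $V_1,\dots,V_j\in\mathbb P^{d\times d}$, and let $T\subset\mathbb P^{d\times d}$ be a subspace of codimension at most $A$. Suppose there are matrices $\Lambda_{ti}$ such that*

$$
\partial_EV_t=\sum_{1\le i<t}\Lambda_{ti}EV_i\qquad(E\in T,\ 1\le t\le j). \tag{4.2}
$$

*If $16(j+1)(A+j)\le m^2$, then no matrix $J^{-1}-\sum_t\gamma_tV_t$, with $\gamma_t\in\mathbb P$, is $m$-singular.*

*Proof.* Put $V_0=J^{-1}$, and suppose that such a matrix is $m$-singular. Choose a $d\times m$ matrix $X$, with orthonormal columns, whose product with it is small.

Apply Lemma 4.1 to the span $\mathcal W$ of $V_0X,\dots,V_jX$, with $\mu=2(j+1)/m$, and put $Y=XS$. Then $Y$ is bounded, and it is an isometry on a subspace of dimension at least $m/2$.

Let $t$ be the least index for which some matrix

$$
M=V_0-\sum_{i=1}^{t}\gamma_iV_i
$$

has $MY$ small. Such an index exists, and $t\ge1$ because $V_0Y$ is not small. We shall find a smaller one.

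The matrix $M$ is $(m/2)$-singular. So there is a subspace $\Xi$, of dimension at least $m/2$, such that $\xi^TM$ is small for every unit vector $\xi\in\Xi$.

Let $T'\subset T$ be defined by $\partial_E\gamma_i=0$ for $1\le i\le t$. Its orthogonal complement $\mathcal R$ has dimension at most $A+j$. Apply Lemma 4.1 to the transposes of the matrices in $\mathcal R$, with $\mu'=4(A+j)/m$. We obtain a symmetric $Q$ with $0\preceq Q\preceq I$ and $\operatorname{rank}(I-Q)\le m/4$, and an orthonormal basis $\{R_a\}$ of $Q\mathcal R$ satisfying

$$
\sum_aR_aR_a^T\preceq\mu'I .
$$

Since $m/2>m/4$, we can choose a unit vector $\xi\in\Xi$ such that $\lambda_0=J^{-T}\xi$ satisfies $Q\lambda_0=\lambda_0$. The entries of $J$ do not involve $\epsilon$, so $\operatorname{ord}\lambda_0=0$.

For bounded $E\in T'$, (4.1) shows that

$$
\xi^T(\partial_EM)Y=\partial_E(\xi^TM)\,Y-(\partial_E\xi)^T(MY)
$$

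is small. On the other hand, (4.2) and $\partial_EV_0=-J^{-1}EV_0$ give

$$
-\xi^T(\partial_EM)Y=\sum_{i=0}^{t-1}\lambda_i^TEV_iY\qquad(E\in T'),
$$

where the vectors $\lambda_i$ do not depend on $E$. Define, for all $E$,

$$
\mathcal N(E)=\sum_{i=0}^{t-1}\lambda_i^TQEV_iY .
$$

If $E$ is bounded and orthogonal to $Q\mathcal R$, then $QE$ is a bounded member of $T'$. Hence $\mathcal N(E)$ is small for such $E$.

Write $\mathcal N(E)=\sum_l\rho_l^TEU_l$, where $\{U_l\}$ is an orthonormal basis of $\mathcal WS$. The sum of $\|\mathcal N(E)\|^2$ over any orthonormal basis of $\mathbb P^{d\times d}$ equals $\sum_l\|\rho_l\|^2$. The matrices $R_a$ contribute

$$
\sum_a\Bigl\|\sum_lU_l^TR_a^T\rho_l\Bigr\|^2
\le\mu\sum_{a,l}\|R_a^T\rho_l\|^2
\le\mu\mu'\sum_l\|\rho_l\|^2
\le\frac12\sum_l\|\rho_l\|^2 . \tag{4.3}
$$

Complete the $R_a$ to an orthonormal basis. The added matrices contribute a small amount. It follows that every $\rho_l$ is small, and therefore $\mathcal N(E)$ is small for *every* bounded $E$.

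Take $E=\lambda_0y^T/\|\lambda_0\|^2$, with $y$ running through the unit coordinate vectors. We find that

$$
\Bigl(V_0+\sum_{i=1}^{t-1}\frac{\lambda_i^TQ\lambda_0}{\|\lambda_0\|^2}\,V_i\Bigr)Y
$$

is small. This contradicts the choice of $t$. ∎

**Remark 4.1.**

1. Consider a solver for generic $J$ that is linear in $w$, stores $A$ algebraic functions of $J$, and forms $j-1$ products with $J$. Its queries and output are $V_tw$, where $V_t=B_{t0}+\sum_{1\le i<t}B_{ti}JV_i$ and the $B_{ti}$ are rational in the stored numbers. Condition (4.2) holds on the subspace where these numbers are stationary. Hence $16(j+1)(A+j)>d^2$, even if the stored numbers depend algebraically on $\epsilon$ and the answer is correct only as $\epsilon\to0$. Section 3, with $r=s$, has $j=O(d/s)$ and $A=O(sd)$. The trade-off is thus sharp up to a constant factor.

2. Inequality (4.3) is related to weak monotonicity of quantum entropy, in the operator form of Lin, Kim and Hsieh [23].

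## 5. THEOREMS ON OPTIMAL EFFICIENCY

Let $\varphi$ have order at least $p>1$, and put $N=v(\varphi)$. Let $\mathbb K_0$ be generated by the constants of $\varphi$, and take $g\ge N+1$ sufficiently large. Almost every choice of parameters is algebraically independent over $\mathbb K_0$ and satisfies (2.2). Fix one.

Run $\varphi$ at $z_0=\alpha+\epsilon u$. All computed values lie in the Laurent series field $\mathbb L=\mathbb K((\epsilon))\subset\mathbb P$. Let $z_1,\dots,z_N$ be the evaluation points and $z_{N+1}$ the output.

As in Brent, Winograd and Wolfe [73], we perturb $F$ by polynomials vanishing at the evaluation points. Consider products $h$ of affine forms, each with bounded coefficients in $\mathbb L$, such that $h$ vanishes at $z_0,\dots,z_n$. Let $\sigma_n$ be the least value of $\operatorname{ord}h(\alpha)$ over these products. Then $\sigma_0=1$, and we set $\sigma_{-1}=0$, corresponding to $h=1$. After deleting unnecessary factors, a minimizing $h$ has degree at most $n+1\le g$.

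Fix such an $h$ for some $n\ge0$. For $w\in\mathbb K^d$, define a combination $\Delta_w$ of the parameter derivations by

$$
\Delta_w\alpha=-h(\alpha)J^{-1}w,\qquad \Delta_wu=-\epsilon^{-1}\Delta_w\alpha,
$$

$$
\sum_\beta(\Delta_wb_\beta)(z-\alpha)^\beta=h(z)w+F'(z)\Delta_w\alpha .
$$

The last right side vanishes at $\alpha$ and has degree at most $g$, so the definition is valid. Since $h(z_0)=0$, we have $\operatorname{ord}h(\alpha)\ge1$. Thus $\Delta_w$ has bounded coefficients and satisfies (4.1). Moreover $\Delta_wz_0=0$, and for any point $z$,

$$
\Delta_w(F(z))=F'(z)\Delta_wz+h(z)w . \tag{5.1}
$$

By induction along the program, $\Delta_w$ annihilates every value computed before evaluation $n+1$. In particular $\Delta_wz_{n+1}=0$. Applying (4.1) to $z_{n+1}-\alpha$ gives

$$
\operatorname{ord}(z_{n+1}-\alpha)\le\sigma_n .
$$

So if $\sigma_n$ is finite, then $z_{n+1}\ne\alpha$. For $n<N$, one more affine factor then shows that $\sigma_{n+1}$ is finite. Taking $n=N$, we have

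**Lemma 5.1.** *Every $\sigma_n$ is finite, and $p\le\sigma_N$.*

The next lemma says that an inexpensive stretch of the program gains no more accuracy than one chord step with an old Jacobian. Counting the numbers that a computation can read goes back to Motzkin and Belaga. (See Borodin and Munro [75].) Doing so in each time interval follows Pătraşcu and Demaine [06].

**Lemma 5.2.** *Let $n\ge0$, $-1\le n_0\le n<n+j\le N$, and $m\ge1$, with $n+j-n_0\le d-m$. Let $A_0$ be the number of arithmetic operations between evaluations $n+1$ and $n+j$. Suppose that $j=1$ or*

$$
16(j+1)\bigl(2A_0+j(d+2)\bigr)\le m^2 . \tag{5.2}
$$

*Then $\sigma_{n+j}\le\sigma_n+\sigma_{n_0}$.*

*Proof.* Take $h$ minimizing for $n$, and define matrices $V_t$ by

$$
\Delta_wz_{n+t}=h(\alpha)V_tw,\qquad 1\le t\le j .
$$

Values computed before evaluation $n+1$ are annihilated by $\Delta_w$. The chain rule and (5.1) therefore give

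$$
V_t=\sum_{1\le i<t}B_{ti}\bigl(F'(z_{n+i})V_i+\omega_iI\bigr),\qquad
\omega_i=\frac{h(z_{n+i})}{h(\alpha)} . \tag{5.3}
$$

The entries of $B_{ti}$ are rational functions, over $\mathbb Q$, of the operands of the $A_0$ operations. In particular $V_1=0$.

Let $T$ consist of those $E$ for which $\partial_E$ annihilates these operands, the coordinates of $z_{n+1},\dots,z_{n+j}$, and $\omega_1,\dots,\omega_j$. Its codimension is at most $A=2A_0+jd+j$. For $E\in T$ we have $\partial_EB_{ti}=0$ and $\partial_E(F'(z_{n+i}))=E$. Differentiating (5.3) and using induction on $t$ gives (4.2).

By Theorem 4.1, or directly if $j=1$,

$$
J^{-1}+\sum_t\gamma_tV_t\ \text{ is not $m$-singular for any }\gamma_t\in\mathbb P. \tag{5.4}
$$

Let $\hat\alpha$ be the orthogonal projection of $\alpha$ on the affine hull of $z_{n_0+1},\dots,z_{n+j}$. Write

$$
\hat\alpha=\sum_i\theta_iz_i,\qquad \sum_i\theta_i=1,\qquad \theta_i\in\mathbb L,
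$$

and put $y=\alpha-\hat\alpha$. The direction space $D$ of the hull has dimension at most $d-m$. We have

$$
-\Delta_wy=h(\alpha)\Bigl(J^{-1}+\sum_{t=1}^{j}\theta_{n+t}V_t\Bigr)w+\sum_i(\Delta_w\theta_i)z_i .
$$

The last sum belongs to $D$, because $\sum_i\Delta_w\theta_i=0$.

Suppose that $\operatorname{ord}y>\sigma_n$. Multiply by $\xi^T$, where $\xi$ is any unit vector orthogonal to $D$, and divide by $h(\alpha)$. By (4.1), the row vector $\xi^T(J^{-1}+\sum_t\theta_{n+t}V_t)$ is small. This contradicts (5.4). Hence $\zeta=\operatorname{ord}y\le\sigma_n$.

The affine form $\ell(z)=\epsilon^{-\zeta}y^T(z-\hat\alpha)$ vanishes on the hull. Its linear part is bounded, and $\operatorname{ord}\ell(\alpha)=\zeta$. If $\zeta<0$, multiply it by $\epsilon^{-\zeta}$. In either case we obtain a form with bounded coefficients and $\operatorname{ord}\ell(\alpha)\le\sigma_n$. Multiplying it by a minimizing product for $n_0$ proves the lemma. ∎

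We now divide the whole computation into such stretches. For large $d$, put

$$
m=\Bigl\lceil\frac d{\log d}\Bigr\rceil,\qquad
B=\max\Bigl(c,\frac{d\sqrt c}{17\log d}\Bigr),\qquad
q=\Bigl\lfloor\frac{(d-m)c}{B}\Bigr\rfloor .
$$

Since $cd/B=\min(d,17\sqrt c\log d)\ge\sqrt d$, we have

$$
q\ge\tfrac12\sqrt d,\qquad qB=cd\bigl(1-O(1/\log d)\bigr),\qquad \log q\le\log\kappa+O(\log\log d). \tag{5.5}
$$

Let $C_n$ be the cost incurred up to and including evaluation $n$, with $C_0=0$. Assign index $n$ to *slot* $i$ if $(i-1)B<C_n\le iB$.

Suppose a slot contains $j\ge2$ evaluations, with $A_0$ operations between the first and the last. Then $(j-1)c+A_0<B$, so $B>c$. Using $c\ge d$, we obtain

$$
j+1\le 3B/c,\qquad 2A_0+j(d+2)\le3(A_0+jc)\le6B .
$$

The left side of (5.2) is thus at most

$$
\frac{288B^2}{c}=\frac{288}{289}\cdot\frac{d^2}{\log^2d}\le m^2 .
$$

Also, $q$ consecutive slots contain at most $d-m$ indices, because $C_{n+1}-C_n\ge c$ and $qB\le(d-m)c$.

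Let $\tau_i=\sigma_n$, where $n$ is the last index with $C_n\le iB$, and let $\tau_i=0$ for $i<0$. Lemma 5.2 gives

$$
\tau_0=1,\qquad \tau_i\le\tau_{i-1}+\tau_{i-q}\quad(i\ge1). \tag{5.6}
$$

For an empty slot this inequality is immediate.

Put $\lambda=q^{1/(q-1)}$. Then $\lambda^{q-1}(\lambda-1)\ge q\ln q/(q-1)\ge1$. Induction in (5.6) gives $\tau_i\le1$ for $i<q$, and $\tau_i\le\lambda^i$ for all $i\ge0$.

Let $C$ be the total cost of $\varphi$. By Lemma 5.1, $1<p\le\tau_{\lceil C/B\rceil}$. Hence $\lceil C/B\rceil\ge q$, which implies $\lceil C/B\rceil\le\frac q{q-1}\,C/B$. Therefore

$$
\frac{\log p}{C}\le\frac{q\log q}{(q-1)^2B}. \tag{5.7}
$$

Combining (5.5), (5.7) and Theorem 3.2, we obtain

**Theorem 5.1.** *For the iterations of Section 2 and general $F$, for large $d$ and uniformly in $c\ge d$,*

$$
\boxed{\;\frac{\log\kappa-O(\log\log d)}{d(c+4d)}\le E(d,c)\le\frac{\log\kappa+O(\log\log d)}{dc},\qquad \kappa=\min(d,\sqrt c).\;}
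$$

**Corollary 5.1.** *Under the same assumptions, $E(d,c)=\Theta((\log d)/(cd))$. If $d\to\infty$ and $c/d\to\infty$, then*

$$
E(d,c)\sim\frac{\log\min(d,\sqrt c)}{cd},
$$

*and the iteration $\Psi$ with parameters (3.3) is asymptotically optimal.*

**Remark 5.1.** Suppose arithmetic is free, and take $C_n=nc$ and $B=c$. Only the case $j=1$ of Lemma 5.2 is then needed, and the bound is $(1+o(1))(\log d)/(cd)$. Example 2.1 attains it with $k=\lfloor d/\log d\rfloor$. So, when $c/d\to\infty$, the combinatory cost leaves the leading term unchanged if and only if $c\ge d^{2-o(1)}$.

**Remark 5.2.** There is no restriction on the length of $\varphi$. The upper bound therefore applies to any number of steps of a method with memory, started from a single point and regarded as one program. It also applies to programs of bounded cost with comparisons. For the fixed parameters and all small $\epsilon$, such a program follows one path, and the proof uses only that path.

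## 6. A CONJECTURE

Lemma 5.2 uses one dimension of a hyperplane for each evaluation. To annihilate a directional derivative $F'(z)v$ at a new point in the same way takes two dimensions, although the evaluation returns only one vector. We expect this loss to belong to the proof and not to the problem.

**Conjecture 6.1.** *Corollary 5.1 remains true if directional derivatives $F'(z)v$ may also be evaluated, at cost $c$ each.*

## 7. EXAMPLE

Let $c=d^{3/2}$, so that $\kappa=d^{3/4}$. Table 7.1 gives the efficiencies obtained from the orders and costs stated above, as $d\to\infty$.

| Iteration or bound | Efficiency |
|---|---|
| Shamanskii with elimination, best $k$ | $\Theta(d^{-3}\log d)$ |
| Newton–Krylov | $\Theta(d^{-5/2})$ |
| $\Psi$ with parameters (3.3) | $(\tfrac34+o(1))\,d^{-5/2}\log d$ |
| Upper bound for every iteration of Section 2 | $(\tfrac34+o(1))\,d^{-5/2}\log d$ |
| Optimum if arithmetic were free | $(1+o(1))\,d^{-5/2}\log d$ |

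*Table 7.1*

Here $\Psi$ spends about $d$ evaluations on its preparation. It then takes $d^{3/4-o(1)}$ steps, each using $d^{1/4+o(1)}$ evaluations.
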